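# Combining marginal probability distributions estimated from samples with unknown overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several experts report empirical marginal distributions of discrete random variables, together with their sample sizes. Their samples are subsets of one i.i.d. sample and overlap in an unknown way. We study the price of not knowing the overlaps, measured by the local asymptotic Kullback–Leibler risk at a positive distribution when the sample sizes grow in fixed proportions. Suppose that every variable reported by two experts occurs in every maximal reported marginal, and that the largest reported table has $K$ cells. Then one rule estimates this table within a factor $1+O(K^{-1/2})$ of the optimum for known overlaps, uniformly in the overlaps and the true distribution. A related bound holds for all reported marginals. The order $K^{-1/2}$ cannot be improved in general, and for equal sample sizes the structural condition is necessary for the latter bound. For $P\to\infty$ experts reporting the same variables from samples of equal size, the best possible factor tends to infinity if $\ln K=o(P\ln P)$, and to one if $\ln K\ge(1+\epsilon)P\ln P$. For experts reporting the same variables, a convex program also gives a finite-sample guarantee in quadratic loss.

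**Keywords:** Combining probabilities; Dependent experts; Overlapping information; Kullback–Leibler divergence; Adaptive estimation

## 1. Introduction

Experts in one field tend to have seen the same cases. A decision maker who treats their opinions as independent counts some evidence several times, and usually cannot find out which. This paper asks whether the necessary correction can be read from the opinions themselves.

### 1.1. State of the art

Kracík [1] treats the experts' marginal distributions as statistics and combines them by an analogue of maximum likelihood, with weights playing the role of sample sizes. The construction requires independent experts. He names the dependent case as a long-term goal, and expects that it requires additional information about the dependence and leads to imprecise probabilities.

Most work on dependent experts supplies such information or guards against its absence. The models in [2–4] start from a specified dependence structure or a prior for it. In [5] the experts answer additional questions. Covariance intersection [6] and robust forecast aggregation [7,8] protect against the worst case.

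Dependence has also been estimated from reports, under a model for many forecast events [9], or from genomic scans in which most effects are null [10]. Closest in spirit is the work of Krogh and Vedelsby [11], who choose the weights of an ensemble from the errors of its members and their disagreement. Their identity is the starting point of Sections 2 and 5.1. We are not aware of earlier results that determine the minimax price of unknown overlaps, or that adapt to them when the experts report different marginals.

### 1.2. Short problem description

Each of $P$ experts observes some variables, called the expert's scope, in some records of an i.i.d. sample. The decision maker receives only the empirical distributions and the sample sizes. We compare the local asymptotic risk of a combining rule with the information bound for known overlaps. The true distribution is positive, the proportions of the sample sizes are fixed, and $K$ is the size of the largest reported table.

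- If every variable shared by two experts lies in every maximal scope, one rule attains the bound up to a factor $1+c(\sqrt m+\ln K)/m$ on every reported marginal with $m+1$ cells. The constant depends only on the proportions (Theorem 4.1).
- The order $m^{-1/2}$ is unavoidable already for three experts with proportions $2:1:1$ (Theorem 4.2). For two experts it improves to $1/m$ (Proposition 5.1).
- If the condition on scopes fails, so does this bound, even for equal sample sizes and known overlaps (Theorem 4.3).
- For a common scope and equal sample sizes, adaptation becomes possible when $\ln K$ is of order $P\ln P$, and not earlier (Theorem 4.4 and Corollary 5.1).

### 1.3. Structure of the paper

Section 2 explains the idea informally, and Section 3 formulates the problem. Section 4 contains the general rule and the lower bounds. Section 5 gives simple rules for a common scope and for two experts. Two auxiliary lemmas are proved in the appendix.

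## 2. Statistical view on dependent experts

Ignoring overlaps can be costly. Take $2k$ experts with samples of equal size. Let $k$ of them share one sample, and let the others have separate samples. The linear pool with equal weights then has $(k+1)^2/(4k)$ times the optimal variance, however large the tables are.

To see why a correction is possible, let $\nu_p$ be empirical distributions of $N_p$ records from a distribution $f$ on $K$ cells. Every linear pool $\nu_w=\sum_pw_p\nu_p$ satisfies
$$\mathsf D(\nu_w\|f)=\sum_pw_p\mathsf D(\nu_p\|f)-\sum_pw_p\mathsf D(\nu_p\|\nu_w).$$
The last sum is observable: it is the minimum of the criterion in [1]. Each term of the first sum involves only one expert, so the overlaps do not affect its distribution. For large samples $\mathsf D(\nu_p\|f)$ is close to $(K-1)/(2N_p)$, with relative error of order $K^{-1/2}$. Thus the loss of every linear pool can be estimated.

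Linear pools are not enough, however. If the first sample is the intersection of the second and third, the best estimate is proportional to $N_2\nu_2+N_3\nu_3-N_1\nu_1$. For different scopes the coefficients become matrices, and they involve inverses of covariances that may be arbitrarily close to singular. Controlling them is the main difficulty below.

## 3. Notation and problem formulation

We use the following conventions:

- For a set $J$ of variables, $\mathcal X_J$ is their joint range, $m_J=|\mathcal X_J|-1$, and $f_J$ is the marginal of $f$.
- $\mathsf D(g\|f)=\sum_xg(x)\ln(g(x)/f(x))$.
- For an operator, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm, and $A^+$ the pseudoinverse of $A$.
- The letter $c$ denotes constants depending only on the weights $\alpha_1,\dots,\alpha_P$.

### 3.1. Problem formulation

Consider finitely many variables, each with a finite range of at least two values. They are covered by nonempty scopes $I_1,\dots,I_P$, where $P\ge2$. Put $K=\max_p|\mathcal X_{I_p}|$. Fix rational weights $\alpha_p>0$ with sum 1.

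Expert $p$ observes the variables $I_p$ in a nonrandom set $S_p$ of $N_p=\alpha_pN$ records of an i.i.d. sample, and reports their empirical distribution $\nu_p$. For a nonempty set $T$ of experts, let $N\omega_T$ be the number of records seen by exactly these experts. The *design* $\omega$ belongs to the polytope
$$\Omega=\Big\{\omega\ge0:\ \sum_{T\ni p}\omega_T=\alpha_p\text{ for all }p\Big\}.$$
A *rule* maps $(N_p,\nu_p)_{p\le P}$ to a joint distribution $\hat f$. A *target* is a nonempty subset $J$ of some scope.

Fix a strictly positive distribution $f$. Let $H$ be the space of functions with zero mean in $L^2(f)$, and let $\Pi_J$ be the orthogonal projection onto the subspace $H_J$ of functions of $x_J$. For $h\in H$ let the records have distribution $f^h=f(1+h/\sqrt N)$. The risk for the target $J$ is
$$r_N(f,h,\omega)=2N\,\mathsf E\,\mathsf D(\hat f_J\|f^h_J).$$

### 3.2. The benchmark

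By the central limit theorem, the vectors $Y_p^N=\sqrt N(\nu_p/f_{I_p}-1)$ converge jointly in distribution to
$$Y_p=\Pi_{I_p}(h+\xi_p),\qquad \xi_p=\frac1{\alpha_p}\sum_{T\ni p}\sqrt{\omega_T}\,G_T,\tag{3.1}$$
where the $G_T$ are independent standard Gaussian vectors in $H$. This also holds along sequences $h_N\to h$, $\omega_N\to\omega$.

Let $\mathcal M=\{(\Pi_{I_p}h)_p:h\in H\}\subset\bigoplus_pH_{I_p}$. Its elements are the families $(s_{I_p}/f_{I_p})_p$, where $s$ is a signed table with zero sum. Hence it depends on $f$ only through the marginals $f_{I_p}$. The *residual* $R$ is the component of $Y$ orthogonal to $\mathcal M$, and it does not depend on $h$. For $J\subset I_r$ put
$$V_J(f,\omega)=\mathsf E\big\|\Pi_J\xi_r-\mathsf E[\Pi_J\xi_r\mid R]\big\|^2 .$$
This is the risk of the best linear unbiased estimate of $\Pi_Jh$ in (3.1), so it does not depend on $r$. It has the following properties:

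- $m_J\le V_J\le m_J/\alpha_r$. For the lower bound, the pooled mean $\bar\xi=\sum_T\sqrt{\omega_T}G_T/\sum_T\omega_T$ is independent of all $\xi_p-\bar\xi$. These differences determine $R$, and $\sum_T\omega_T\le1$.
- $V_J$ is continuous in $(f,\omega)$. In terms of the tables $f_{I_p}Y_p$, the class of linear unbiased estimates does not depend on $(f,\omega)$. Thus $V_J$ is an infimum of expressions $\sum_{x_J}f_J(x_J)^{-1}\sum_T\omega_T\operatorname{Var}_f\varphi_{x_J,T}$ with fixed functions $\varphi_{x_J,T}$, and is upper semicontinuous. For any $\delta>0$, all $(f',\omega')$ near $(f,\omega)$ satisfy $\omega'\ge(1-\delta)\omega$ and $|f'-f|\le\delta f$. Each expression is then at least $(1-\delta)^2/(1+\delta)$ times its value at $(f,\omega)$, which gives lower semicontinuity.

The *regret* and the *risk ratio* of a rule are
$$\operatorname{Reg}_J(f)=\lim_{b\to\infty}\limsup_{N\to\infty}\max_\omega\sup_{\|h\|\le b}\big[r_N(f,h,\omega)-V_J(f,\omega)\big],$$
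$$\operatorname{Rat}_J(f)=\lim_{b\to\infty}\limsup_{N\to\infty}\max_\omega\sup_{\|h\|\le b}\frac{r_N(f,h,\omega)}{V_J(f,\omega)}.$$
The maxima are over all designs with $N\omega$ integral. The problem is to *find a rule that makes these quantities small for all $f$ and $J$.*

## 4. Theoretical results

### 4.1. Adaptation to the overlaps

Let $C$ be the set of variables that belong to the scopes of at least two experts. A scope is maximal if it is not a proper subset of another scope. In this subsection we assume:

**(S)** *Every maximal scope contains $C$.*

The condition holds for a common scope, for any two experts, and for arbitrary scopes if one expert observes all variables.

**Theorem 4.1.** *Under (S) there is a rule such that, for every positive $f$ and every target $J$,*
$$\operatorname{Reg}_J(f)\le c(\sqrt{m_J}+\ln K),\qquad \operatorname{Rat}_J(f)\le1+c\,\frac{\sqrt{m_J}+\ln K}{m_J}.\tag{4.1}$$
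*In particular, the risk ratio for the largest reported table is at most $1+cK^{-1/2}$.*

We first construct the rule in the model (3.1). If $C$ is empty, then $R=0$ and the product of the reports has regret zero. So let $C\ne\emptyset$, and let $I_1$ be maximal. A scope not contained in $C$ is maximal, and hence contains $C$.

Put $J_p=I_p\cap C$ and $d_p=m_{J_p}$, and order the experts so that $d_2\ge\dots\ge d_P\ge1$. Define
$$R_p=\Pi_{J_p}(Y_p-Y_1),\qquad p\ge2.$$
These vectors vanish simultaneously exactly when $Y\in\mathcal M$. To see the nontrivial implication, make the blocks $x_{I_p\setminus C}$ conditionally independent given $x_C$, which does not change $\mathcal M$, and take $h=\Pi_CY_1+\sum_{I_p\not\subset C}(Y_p-\Pi_CY_p)$. We may therefore identify $R$ with $(R_p)_{p\ge2}\in\mathbb H=\bigoplus_{p\ge2}H_{J_p}$.

For $p\ge2$ write
$$v_{T,p}=\frac{1_{p\in T}}{\alpha_p}-\frac{1_{1\in T}}{\alpha_1},\qquad \gamma_p(\omega)=\sum_T\omega_Tv_{T,p}^2,\qquad b_p(\omega)=\frac1{\alpha_1}\sum_{T\ni1}\omega_Tv_{T,p}.$$
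The covariance $\Gamma_\omega$ of $R$, and the cross-covariance $B_\omega$ of $\Pi_C\xi_1$ with $R$, are given by
$$\langle\phi,\Gamma_\omega\phi\rangle=\sum_T\omega_T\Big\|\sum_pv_{T,p}\phi_p\Big\|^2,\qquad B_\omega\phi=\sum_pb_p(\omega)\phi_p .$$
The Cauchy–Schwarz inequality, and the expansion of the variance of $\xi_p=\xi_1+(\xi_p-\xi_1)$, give
$$\|B_\omega\phi\|^2\le\alpha_1^{-1}\langle\phi,\Gamma_\omega\phi\rangle,\qquad 2b_p(\omega)=\alpha_p^{-1}-\alpha_1^{-1}-\gamma_p(\omega).\tag{4.2}$$
The second relation is where the known sample sizes enter: it ties $b_p$ to the variance of the observable $R_p$.

Our aim is to imitate the correction $\mathsf E[\Pi_C\xi_1|R]=B_\omega\Gamma_\omega^+R$. Put $A_\omega=\Gamma_\omega+\varepsilon\,\mathrm{Id}$ and $M_\omega=B_\omega A_\omega^{-1}$. Since $B_\omega$ vanishes on $\ker\Gamma_\omega$, diagonalizing $\Gamma_\omega$ gives
$$\mathsf E_\omega\|M_\omega R-B_\omega\Gamma_\omega^+R\|^2\le\operatorname{tr}B_\omega\Gamma_\omega^+B_\omega^*-\operatorname{tr}B_\omega A_\omega^{-1}B_\omega^* .\tag{4.3}$$
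The first trace equals $m_C/\alpha_1-V_C$. Thus the right-hand side is continuous in $(f_C,\omega)$, and it decreases to zero with $\varepsilon$. By Dini's theorem we can fix a continuous function $\varepsilon=\varepsilon(f_C)>0$ for which it is at most 1 on $\Omega$. The bounds in the next three propositions do not depend on $\varepsilon$.

For two designs $\omega,\omega'$, write $A=A_\omega$, $A'=A_{\omega'}$, and likewise for the other quantities. Put
$$\Sigma=A+A',\qquad \rho=\|\Sigma^{-1/2}(A'-A)\Sigma^{-1/2}\|_2,\qquad \tau=\max_p\sqrt{d_p}\,|\gamma_p'-\gamma_p| .$$
The key estimate rests on the fact that a record can be shared in only finitely many ways.

**Proposition 4.1.** *For all $\omega,\omega'\in\Omega$ and all targets $J$,*
$$\|\Pi_J(B'-B)\Sigma^{-1/2}\|_2^2\le c\tau\sqrt{m_J}.$$

*Proof.* Fix $k\ge2$ and restrict the vectors $b,b',v_T$ to the coordinates $2,\dots,k$. By (4.2), the coordinates of $b'-b$ are bounded by $\eta=\tau/\sqrt{d_k}$. Put $w_T=\omega_T+\omega'_T$. By definition, $b'-b=\sum_Ta_Tv_T$ with $|a_T|\le w_T/\alpha_1$.

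The terms with $w_T\le\eta$ have a sum of norm at most $c\eta$. Hence so do the remaining terms. Their sum lies in the span of $\{v_T:w_T>\eta\}$. There are only finitely many such families of vectors, so this sum can be rewritten with coefficients bounded by $c\eta$. We may thus assume that $|a_T|\le c\min(w_T,\eta)$ for all $T$.

For $\phi\in\mathbb H_k=\bigoplus_{p=2}^kH_{J_p}$ it follows that
$$\|(B'-B)\phi\|^2=\Big\|\sum_Ta_T\sum_pv_{T,p}\phi_p\Big\|^2\le c\eta\sum_Tw_T\Big\|\sum_pv_{T,p}\phi_p\Big\|^2\le\frac{c\tau}{\sqrt{d_k}}\langle\phi,\Sigma\phi\rangle .$$
Choose a $\Sigma$-orthonormal basis adapted to $\mathbb H_2\subset\dots\subset\mathbb H_P$. On the span of the $d_k$ vectors added at step $k$, the map $\Pi_J(B'-B)$ has rank at most $\min(m_J,d_k)\le\sqrt{m_Jd_k}$. Each step therefore contributes at most $c\tau\sqrt{m_J}$ to the squared Hilbert–Schmidt norm. □

We split the difference of two corrections into two parts, each well behaved under one of the designs:
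$$M'-M=L_{\omega,\omega'}-L_{\omega',\omega},\qquad L_{\omega,\omega'}=(M'-M)A'\Sigma^{-1}=(B'-BA^{-1}A')\Sigma^{-1}.\tag{4.4}$$

**Proposition 4.2.** *We have $\|L_{\omega,\omega'}A^{1/2}\|^2\le9/\alpha_1$ and $\|\Pi_JL_{\omega,\omega'}A^{1/2}\|_2^2\le c(\tau\sqrt{m_J}+\rho^2)$.*

*Proof.* Since $A'-A=\Sigma-2A$,
$$L_{\omega,\omega'}A^{1/2}=(B'-B)\Sigma^{-1/2}\cdot\Sigma^{-1/2}A^{1/2}-BA^{-1/2}\,(\mathrm{Id}-2A^{1/2}\Sigma^{-1}A^{1/2}).$$
The last factor is symmetric and has the same eigenvalues as $\Sigma^{-1/2}(A'-A)\Sigma^{-1/2}$. Its operator norm is thus at most 1, and its Hilbert–Schmidt norm is $\rho$. Moreover, $\|\Sigma^{-1/2}A^{1/2}\|\le1$. Both claims now follow from (4.2) and Proposition 4.1. □

Next we test each design against all others, a device familiar from $\rho$-estimation [12]. Consider the quadratic forms
$$q_0(\omega,\omega')=\langle R,\Sigma^{-1}(A'-A)\Sigma^{-1}R\rangle,\qquad q_J(\omega,\omega')=\|\Pi_JL_{\omega,\omega'}R\|^2,$$
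and measure the misfit of $\omega$ by
$$Z(\omega)=\max_{\omega',J}\max\Big\{q_0-\mathsf E_\omega q_0-\frac{\rho^2}4,\ q_J-2\mathsf E_\omega q_J\Big\}+\ln K\sum_{p\ge2}\frac{\big|\|R_p\|^2-d_p\gamma_p(\omega)\big|}{\sqrt{d_p}} .$$
Both summands are nonnegative, the first because $\omega'=\omega$ is allowed. Let $\mu(R)$ be the average of $M_{\omega'}R$ over $\omega'\in\Omega$, with density proportional to $(1+\min_\Omega Z-Z(\omega'))_+$. Averaging, rather than choosing a minimizer, makes $\mu$ continuous.

**Proposition 4.3.** *For all $\omega\in\Omega$ and all targets $J$,*
$$\mathsf E_\omega\|\Pi_J(\mu(R)-B_\omega\Gamma_\omega^+R)\|^2\le c(\sqrt{m_J}+\ln K).$$

*Proof.* We first bound the misfit of the true design. Write $R=\Gamma_\omega^{1/2}g$ with $g$ standard Gaussian, and recall that $\Gamma_\omega\le A\le\Sigma$.

As a form in $g$, $q_0$ has a matrix $Q$ with $\|Q\|\le1$ and $\|Q\|_2\le\rho$. By Proposition 4.2, the matrix of $q_J$ satisfies $0\le Q\le(9/\alpha_1)\mathrm{Id}$, so $\|Q\|_2^2\le(9/\alpha_1)\operatorname{tr}Q$. By Cramer's rule and (4.4), the entries of these matrices are rational functions of $\omega'$ of degree at most $2\dim\mathbb H$, with denominator $(\det\Sigma)^2>0$. Both $\dim\mathbb H$ and the number of targets are at most $PK$. Lemma A.1, with $c_0=9/\alpha_1$, therefore bounds the mean of the first summand of $Z(\omega)$ by $c\ln K$. Since $\|R_p\|^2$ is distributed as $\gamma_p\chi^2_{d_p}$, we obtain
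$$\mathsf E_\omega Z(\omega)\le c\ln K.\tag{4.5}$$

Now let $\omega'$ receive positive density. Then $z=Z(\omega)+Z(\omega')\le2Z(\omega)+1$. The form $q_0$ is antisymmetric in the two designs, and $\mathsf E_{\omega'}q_0(\omega,\omega')-\mathsf E_\omega q_0(\omega,\omega')=\rho^2$. Adding the corresponding terms of the two misfits gives $\rho^2/2\le z$. Adding their second summands gives $\tau\ln K\le z$. By (4.4) and Proposition 4.2,
$$\begin{aligned}\|\Pi_J(M'-M)R\|^2&\le2q_J(\omega,\omega')+2q_J(\omega',\omega)\\&\le2z+4\mathsf E_\omega q_J(\omega,\omega')+4\mathsf E_{\omega'}q_J(\omega',\omega)\le cz\Big(1+\frac{\sqrt{m_J}}{\ln K}\Big).\end{aligned}$$
Average over $\omega'$, take expectations, and use (4.5) and (4.3). □

*Proof of Theorem 4.1.* The rule is
$$\hat f(x)=\hat f_C(x_C)\prod_{p:\,I_p\not\subset C}\nu_p(x_{I_p\setminus C}\mid x_C),\qquad \hat f_C=(\nu_1)_C\,\big(1-\hat\mu/\sqrt N\big).\tag{4.6}$$
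To obtain $\hat\mu$, compute $\mu$ with $f$ replaced by the pilot estimate given by (4.6) with $\hat\mu=0$, and with $R_p=\sqrt N\big((\nu_p)_{J_p}/(\nu_1)_{J_p}-1\big)$. If a report has an empty cell, or $\hat f_C$ has a negative entry, return the uniform distribution.

By (S), $C\cup J$ lies in a scope for every target $J$. Hence $\mu$ depends on $f$ only through the marginals $f_{I_p}$, for which the pilot is consistent. Also, $\mu$ is jointly continuous in $f$ and the tables $f_{J_p}R_p$, and $\|\mu\|/\|R\|$ is bounded locally uniformly in $f$.

By compactness and the continuity of $V_J$, it suffices to consider sequences $h_N\to h$, $\omega_N\to\omega$. Choose a maximal scope $I_r\supset J$. Linearization of (4.6) shows that $2N\mathsf D(\hat f_J\|f_J^{h_N})$ converges in distribution to
$$\|\Pi_J(\zeta-\mu(R))\|^2,\qquad\zeta=\Pi_C\xi_1+(\Pi_{I_r}-\Pi_C)\xi_r .$$
The losses are bounded by a multiple, independent of $N$, of $1+\sum_p\|Y_p^N\|^2$. For reports near the marginals of $f$ this follows from $\mathsf D\le\chi^2$, and otherwise from the boundedness of $\mathsf D(\cdot\|f_J^{h_N})$. The $Y^N_p$ have bounded fourth moments, so the expectations converge as well.

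Finally, $\zeta-\Pi_{I_r}\xi_r$ is a function of $R$, and $(\Pi_{I_r}-\Pi_C)\xi_r$ is independent of $R$. The limiting risk is therefore
$$V_J+\mathsf E\|\Pi_J(\mu(R)-B_\omega\Gamma_\omega^+R)\|^2.$$
Proposition 4.3 and $V_J\ge m_J$ give (4.1). □

**Remark 4.1.** For a fixed known design one can use $\mu=B_\omega\Gamma_\omega^+R$. This is continuous in $f$, because the rank of $\Gamma_\omega$ does not depend on $f$. The same proof shows that, under (S), the risk $V_J$ is then attained.

### 4.2. Lower bounds

Consider two scenarios $(f^s,\omega^s)$, $s=\pm$, with rational designs and positive distributions that have the same marginals on all scopes. Fix a target $J\subset I_r$. In scenario $s$, let $\Lambda_s$ be the law of $R$, let $e_s(R)=\mathsf E_s[\Pi_J\xi_r|R]$, and let $V^s=V_J(f^s,\omega^s)$. Put
$$\Delta=\frac14\int\|e_+-e_-\|^2\,\mathrm d(\Lambda_+\wedge\Lambda_-),$$
where $\wedge$ denotes the minimum of two measures. The next statement is a two-point form of the local asymptotic minimax argument [13].

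**Proposition 4.4.** *For every rule there is a sign $s$ such that $\operatorname{Reg}_J(f^s)\ge\Delta$ and $\operatorname{Rat}_J(f^s)\ge1+\Delta/V^s$. If $\omega^+=\omega^-$, this holds even with the maxima over designs restricted to this one design.*

*Proof.* We begin in the model (3.1), with the scenario chosen by a fair coin. Write $Y=\theta+U+R$, where $\theta=(\Pi_{I_p}h)_p$ and $U\in\mathcal M$ is noise. Any estimate of $\Pi_Jh$ has the form $\Pi_JY_r-\psi(\theta+U,R)$. As $h$ ranges over a ball of radius $b$, in both scenarios $\theta$ covers a ball in $\mathcal M$ of radius $b'$ proportional to $b$.

Average the quadratic risk over $\theta$ in this ball, substitute $y=\theta+U$, and keep only $\|y\|\le b'-a$ and $\|U\|\le a$. The average is at least
$$(1-a/b')^{\dim\mathcal M}\,\inf_\psi\mathsf E\big[1_{\|U\|\le a}\|\Pi_J\xi_r-\psi(R)\|^2\big].$$
Let $b\to\infty$ and then $a\to\infty$. The minimizing functions converge almost surely to $\psi^*=\mathsf E[\Pi_J\xi_r|R]$. By Fatou's lemma, the limit of the lower bound is at least
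$$\frac12\sum_s\big(V^s+\mathsf E_s\|e_s-\psi^*\|^2\big)\ge\frac{V^++V^-}2+\Delta.\tag{4.7}$$

We now transfer this bound to the reports. Exact counts can reveal a design through divisibility, so we perturb the designs to $\omega^{s,t}=(1-t)\omega^s+t\omega^0$. Here $\omega^0$ is the design with disjoint samples, and $t\in(0,1)$ is rational. If $\omega^+=\omega^-$, take $t=0$ instead. The model (3.1) for $\omega^{s,t}$ and $\sqrt{1-t}\,h$ is obtained from $\sqrt{1-t}\,Y$ by adding independent noise whose law does not depend on $s$. Hence the bound (4.7), multiplied by $1-t$, holds for the perturbed designs.

Given a rule, project $\sqrt N(\hat f_J/f_J-1)$ onto the ball of radius $b$. Uniformly for $\|h\|\le b$, the squared distance of the result from $\Pi_Jh$ is at most $4b^2$ and at most $2N\mathsf D(\hat f_J\|f_J^h)+o(1)$. The latter follows from Taylor's formula on bounded sets and Pinsker's inequality outside them.

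By Lemma A.2, the reports can be simulated from the Gaussian model by one map in both scenarios, with vanishing error in total variation. Consequently, for at least one $s$,
$$\lim_{b\to\infty}\limsup_N\sup_{\|h\|\le b}r_N(f^s,h,\omega^{s,t})\ge(1-t)(V^s+\Delta).$$
Let $t\to0$ along values with the same sign $s$, and use the continuity of $V_J$. □

Taking identical scenarios justifies the benchmark.

**Corollary 4.1.** *For a fixed rational design, no rule has local asymptotic risk below $V_J(f,\omega)$, even if it is told the design.*

**Theorem 4.2.** *Let three experts with weights $(\frac12,\frac14,\frac14)$ have a common scope $J$, and let $m=m_J$. For every rule and every positive $f$,*
$$\operatorname{Reg}_J(f)\ge\frac{\sqrt m}{50},\qquad\operatorname{Rat}_J(f)\ge1+\frac1{100\sqrt m}.$$

*Proof.* Put $\delta=1/(16\lceil\sqrt m\rceil)$, let $f^\pm=f$, and take the following designs, with $\omega^\pm_{\{2,3\}}=0$.

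| $T$ | $\{1\}$ | $\{2\}$, $\{3\}$ (each) | $\{1,2\}$, $\{1,3\}$ (each) | $\{1,2,3\}$ |
|---|---|---|---|---|
| $\omega^+_T$ | $2\delta$ | $\delta$ | $\frac14-\delta$ | $0$ |
| $\omega^-_T$ | $2\delta$ | $0$ | $\frac14-2\delta$ | $2\delta$ |

The residual is equivalent to the pair $U=\frac12Y_1-\frac14Y_2-\frac14Y_3$ and $W=\frac14(Y_2-Y_3)$. In both scenarios $U$ and $W$ are independent, and $U$ has covariance $4\delta\,\mathrm{Id}$. The covariance of $W$ is $\frac12\mathrm{Id}$ or $(\frac12-4\delta)\mathrm{Id}$. The divergence of the second law of $W$ from the first is at most $\frac m2(8\delta)^2\le\frac18$. By Pinsker's inequality, the minimum of these laws has mass at least $\frac34$.

The vector $\xi_1$ is uncorrelated with $W$, and its covariance with $U$ is $4\delta\,\mathrm{Id}$ or $0$. Thus $e_+=U$, $e_-=0$, and $\Delta\ge\frac34\delta m\ge\sqrt m/50$. Also $V^\pm\le2m$. Apply Proposition 4.4. □

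**Theorem 4.3.** *Suppose that the scopes violate (S) and the weights are equal. There are a design and a target $J$ with the following property. For every $k$, the ranges can be chosen with $m_J\ge k$ and $K=O(k^2)$ so that every rule, even one told the design, has $\operatorname{Rat}_J(f)\ge1+2^{-|J|-5}$ at some positive $f$. In particular, (4.1) fails.*

*Proof.* There are experts $p\ne q$, a variable $i\in I_p\cap I_q$, and a maximal scope $J=I_r$ with $i\notin J$. Choose $j\in J$. Let every variable $l$ carry a sign $\sigma_l$, and let $i$ and $j$ also carry labels $z_i,z_j\in\{1,\dots,k\}$. Put
$$f^\pm\propto\Big(\frac{1_{z_i=z_j}}{2k}+\frac1{2k^2}\Big)\Big(1\pm\frac12\sigma_i\prod_{l\in J}\sigma_l\Big).$$
No scope contains $J\cup\{i\}$, so $f^+$ and $f^-$ have the same marginals on all scopes.

Let all experts except $q$ share one sample, and let $q$ have a disjoint one. Modulo $\mathcal M$, the vector $Y$ has the single nonzero component $\Pi_{I_q}(\xi_q-\xi_r)$. Hence $\Lambda_+=\Lambda_-$.

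The functions $\phi_z=\sqrt k\,1_{z_i=z}\sigma_i$ are orthonormal, and so are $\psi_z=\sqrt k\,1_{z_j=z}\prod_{l\in J}\sigma_l$. Under $f^\pm$ we have $\pm\langle\phi_z,\psi_z\rangle\ge\frac14$. The variable $\langle Y_p,\phi_z\rangle-\langle Y_q,\phi_z\rangle$ is a function of $R$ with variance $2P$. Its covariances with $\langle\xi_r,\psi_z\rangle$ in the two scenarios differ by at least $P/2$. By the Cauchy–Schwarz inequality, $\mathsf E\langle e_+-e_-,\psi_z\rangle^2\ge P/8$.

Summing over $z$ gives $\Delta\ge Pk/32$, whereas $V^\pm\le Pk2^{|J|}$. Apply Proposition 4.4. □

The last lower bound shows that many experts can hide their overlaps even in very large tables. It uses a theorem of Alon and Vũ [14]: there are invertible $k\times k$ matrices with entries $\pm1$ whose inverses have an entry of absolute value $k^{(1/2+o(1))k}$.

**Theorem 4.4.** *Let $P$ experts have equal weights and a common scope $J$. If $P\to\infty$ and $\ln K=o(P\ln P)$, then the infimum of $\operatorname{Rat}_J(f)$ over all rules and all positive $f$ tends to infinity.*

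*Proof.* Fix an integer $n\ge2$, and put $k=\lfloor P/(2n)\rfloor$ and $m=K-1$. Take a matrix as in [14] and the row of its inverse that contains the large entry. After changing signs of rows of the matrix, this row of the inverse is nonnegative. Normalize it and use it as the distribution of a random row $y\in\{\pm1\}^k$ of the matrix.

Then $\mathsf Ey$ has exactly one nonzero coordinate, $\delta\le k^{-(1/2+o(1))k}$. By invertibility, there is $a\in\mathbb R^k$ with $\sum_ja_jy_j=1$ for every row. For large $P$ we have $nm\delta^2\le\frac14$.

Label $2kn$ experts by $(j,\sigma,l)$, where $j\le k$, $\sigma=\pm1$ and $l\le n$. Any remaining experts duplicate one of these. In scenario $s$, the design is the mixture of two kinds of records:

- *Common* records have total mass $1/P$. For a random row $y$, such a record is seen by the experts $(j,sy_j,l)$ for all $j$ and $l$.
- *Rare* records have total mass $n/P$. For a random row $y$ and independent uniform indices $l_j$, such a record is seen by the experts $(j,-sy_j,l_j)$ for all $j$.

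Every expert sees mass exactly $1/P$. Let $\xi_{\rm c}$ and $\xi_{\rm r}$ be the Gaussian errors of the means of the two kinds. They are independent, with covariances $P\,\mathrm{Id}$ and $(P/n)\mathrm{Id}$.

Let $\bar Y_{j\sigma}$ be the average of $Y_{j\sigma l}$ over $l$. Put $D_j=\frac12(\bar Y_{j+}-\bar Y_{j-})$ and $W_{j\sigma l}=Y_{j\sigma l}-\bar Y_{j\sigma}$. Then, for every $j$,
$$\bar Y:=\tfrac12(\bar Y_{j+}+\bar Y_{j-})=h+\tfrac12(\xi_{\rm c}+\xi_{\rm r}),\qquad U:=\sum_ja_jD_j=\tfrac s2(\xi_{\rm c}-\xi_{\rm r}).$$
Thus $\bar Y\pm U$ are the means of the two kinds, and the scenario decides which is the more accurate one. The pooled mean is $\bar Y-s\frac{n-1}{n+1}U$. Its error is independent of $R$, so it is the best linear unbiased estimate. Therefore
$$V^\pm=\frac{Pm}{n+1},\qquad e_+-e_-=2\,\frac{n-1}{n+1}\,U,\qquad\mathsf E\|U\|^2=\frac{Pm(n+1)}{4n}.$$

The residual is equivalent to $(D,W)$, and the law of $D$ does not depend on $s$. Because the $l_j$ are independent and uniform, the blocks $(W_{j\sigma l})_l$ are independent of each other and of $D$. Each block is isotropic in dimension $(n-1)m$, with variance proportional to $1-s\sigma\mathsf Ey_j$. The divergence between the two laws of $W$ is thus $2(n-1)m\delta^2/(1-\delta^2)\le\frac12$, and their minimum has mass at least $\frac12$.

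It follows that $\Delta/V^\pm\ge(n-1)^2/(8n)$. Apply Proposition 4.4 with $f^\pm=f$, and recall that $n$ was arbitrary. □

## 5. Algorithmic solution in special cases

The rule of Section 4.1 searches the whole polytope of designs. In two important cases much simpler rules are available.

### 5.1. Experts with a common scope

Here the sample sizes and the sample space may be arbitrary. Let $\Phi$ be a measurable map from the sample space to the unit sphere of a separable Hilbert space. Expert $p$ reports $u_p=N_p^{-1}\sum_{i\in S_p}\Phi(X_i)$, and we estimate $u=\mathsf E\Phi(X_1)$. Put
$$\vartheta^2=\mathsf E\langle\Phi(X_1),\Phi(X_2)\rangle^2 .$$
For empirical distributions with the Euclidean norm, $\vartheta^2=\sum_xf(x)^2$.

Kernel estimates of a bounded density on $\mathbb R^n$ also have this form, up to a constant factor, if they use the same bounded, compactly supported kernel and the same bandwidth $a$. Then $u$ corresponds to the smoothed density, and $\vartheta=O(a^{n/2})$.

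For real weights $w$ with sum 1, the pool $u_w=\sum_pw_pu_p$ has quadratic risk $(1-\|u\|^2)v(w)$, where $\|u\|^2\le\vartheta$ and
$$v(w)=\sum_{p,q}w_pw_q\frac{|S_p\cap S_q|}{N_pN_q}.$$
Let $v^*=\min_wv(w)$ and $\beta=P^{1+P/2}$. Choose a measurable minimizer $\hat w$, subject to $\sum_pw_p=1$, of
$$F(w)=\max\Big\{\sum_p\frac{w_p}{N_p}-\frac12\sum_{p,q}w_pw_q\|u_p-u_q\|^2,\ \ \frac1\beta\sum_p\frac{|w_p|}{N_p}\Big\}.\tag{5.1}$$
This function is convex on the constraint set and does not involve the overlaps.

**Theorem 5.1.** *For all sample sizes, overlaps and distributions,*
$$\mathsf E\|u_{\hat w}-u\|^2\le\big(1+5(\beta+1)\sqrt{P+1}\,\vartheta\big)^2v^* .$$

*Proof.* Let $\sum_pa_p1_{S_p}$ be the orthogonal projection of the all-ones vector onto the span of the indicators $1_{S_p}$, written using a linearly independent subfamily. Then $w_p^*=v^*N_pa_p$ minimizes $v$.

By Cramer's rule and the Cauchy–Binet formula, a least squares solution is a convex combination of the solutions of the nonsingular square subsystems [15]. Here their coordinates are ratios of determinants of zero-one matrices. Hadamard's inequality gives $|a_p|\le P^{P/2}$, so $\sum_p|w_p^*|/N_p\le\beta v^*$.

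Let $\eta$ be the maximum of $\big|\|u_w-u\|^2/v(w)-1\big|$ over $w^*$ and the $P$ coordinate vectors. The identity of [11],
$$\|u_w-u\|^2=\sum_pw_p\|u_p-u\|^2-\frac12\sum_{p,q}w_pw_q\|u_p-u_q\|^2,$$
shows that the first entry in (5.1) differs from $\|u_w-u\|^2$ by at most $\eta\sum_p|w_p|/N_p$. Therefore
$$\|u_{\hat w}-u\|^2\le(1+\beta\eta)F(\hat w)\le(1+\beta\eta)F(w^*)\le\big(1+(\beta+1)\eta\big)^2v^*.\tag{5.2}$$

For fixed $w$, write $(u_w-u)/\sqrt{v(w)}=\sum_it_i(\Phi_i-u)$, where $\Phi_i=\Phi(X_i)$ and $\sum_it_i^2=1$. Its squared norm minus one is
$$\sum_it_i^2\big(\|u\|^2-2\langle\Phi_i,u\rangle\big)+\sum_{i\ne j}t_it_j\langle\Phi_i-u,\Phi_j-u\rangle .$$
The first sum has $L^2$ norm at most $3\vartheta$. In the second, distinct unordered pairs are uncorrelated, so its $L^2$ norm is at most $\sqrt2\vartheta$. Hence $\mathsf E\eta^2\le25(P+1)\vartheta^2$, and (5.2) gives the claim. □

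The same program yields the counterpart of Theorem 4.4.

**Corollary 5.1.** *For a common scope $J$ and any weights, there is a rule such that, for all positive $f$,*
$$\operatorname{Rat}_J(f)\le\Big(1+(\beta+1)\sqrt{2(P+1)/(K-1)}\Big)^2 .$$
*The bound tends to 1 if $P\to\infty$ and $\ln K\ge(1+\epsilon)P\ln P$ for a fixed $\epsilon>0$.*

*Proof.* Put $m=K-1$. Use (5.1) with $u_p=\nu_p$ and the norm $\|a\|^2=m^{-1}\sum_xa(x)^2/\nu_1(x)$. Return the uniform distribution if the pool is undefined or has a negative entry.

Inequality (5.2) is deterministic, so it holds for this norm with $u=f^h$. Comparing $\hat w$ with a coordinate vector in (5.1) shows that $\hat w$ is bounded. The loss is therefore $Nm\|u_{\hat w}-u\|^2+o_{\mathsf P}(1)$, and it is uniformly integrable as in the proof of Theorem 4.1.

For a common scope the covariance blocks in (3.1) are multiples of the identity, so $V_J=Nmv^*$. Each of the $P+1$ ratios defining $\eta$ converges in distribution to $\chi^2_m/m$. Any limit of $\eta$ thus has second moment at most $2(P+1)/m$, and (5.2) completes the proof. □

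### 5.2. Two experts

For two experts the rule is a James–Stein formula, and the computation below is the one used in [16]. Let $C=I_1\cap I_2\ne\emptyset$ and $d=m_C$, and let $g_1,g_2$ be the reported marginals on $C$. Put $\chi^2=\sum(g_1-g_2)^2/g_1$. In the product formula of (4.6) use
$$\hat f_C=\frac{g_1+g_2}2+t(g_1-g_2),\qquad t=\frac{(d-2)_+}{2\chi^2}\Big(\frac1{N_2}-\frac1{N_1}\Big),$$
with $t$ clipped to $[-\frac12,\frac12]$, and $t=0$ if $\chi^2=0$. Empty cells are treated as before.

**Proposition 5.1.** *This rule satisfies $\operatorname{Reg}_J(f)\le\frac12|\alpha_1^{-1}-\alpha_2^{-1}|$ for every positive $f$ and every target $J$.*

*Proof.* Put $\kappa=\frac12(\alpha_2^{-1}-\alpha_1^{-1})$. The residual $R=\Pi_C(Y_2-Y_1)$ has covariance $\gamma\,\mathrm{Id}$, where $\gamma=\alpha_1^{-1}+\alpha_2^{-1}-2\omega_{\{1,2\}}/(\alpha_1\alpha_2)\ge2|\kappa|$. If $\kappa=0$, the midpoint is optimal for every design.

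Otherwise, by (4.2), the optimal coefficient is $t=\kappa/\gamma\in[-\frac12,\frac12]$, so clipping cannot increase the error. As in the proof of Theorem 4.1, the limiting excess risk is at most
$$\kappa^2\,\mathsf E\Big[\Big(\frac{(d-2)_+}{\|R\|^2}-\frac1\gamma\Big)^2\|R\|^2\Big]=\frac{\kappa^2\min(d,2)}\gamma\le|\kappa| .\qquad\square$$

## 6. Summary and conclusions

We have studied experts whose empirical distributions are dependent because they share records. In terms of the local asymptotic risk at positive distributions, the results are these:

- Under (S), the reports and the sample sizes suffice to approach the optimum for known overlaps as the tables grow (Theorem 4.1). The rate for the largest table is sharp in general (Theorem 4.2).
- For equal weights, (S) describes exactly the systems of scopes for which the bound (4.1) is attainable for all ranges (Theorems 4.1 and 4.3).
- For a common scope and equal weights, adaptation requires tables of size $P^{\Theta(P)}$, and such tables suffice (Theorem 4.4 and Corollary 5.1).

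Thus, for a common scope, the additional information anticipated in [1] is needed when the experts are many, and is unnecessary when a few experts report large tables.

It remains open whether the term $\ln K$ in (4.1) can be removed, and what the exact constant in the exponent of the threshold is. The general rule is not computationally efficient, and its guarantee is asymptotic. Dependence from sources other than shared records is not covered.

## A. Auxiliary results

### A.1. Maxima of Gaussian quadratic forms

We use Warren's bound [17] in the form given in [18]: $s\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDs/k)^k$ sign patterns in $\{-,0,+\}^s$.

**Lemma A.1.** *Let $g$ be standard Gaussian in $\mathbb R^d$, and let $c_0\ge1$. Let $\mathcal Q$ be a union of $n$ families of symmetric matrices of norm at most $c_0$. Suppose that each family is parametrized by a subset of $\mathbb R^k$, with entries that are ratios of polynomials of degree at most $2d$ with positive denominators. Then*
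$$\mathsf E\sup_{Q\in\mathcal Q}\Big[\langle g,Qg\rangle-\operatorname{tr}Q-\frac{\|Q\|_2^2}{c_0}\Big]\le c_1\ln(2dn),$$
*where $c_1$ depends only on $c_0$ and $k$.*

*Proof.* Denote the bracket by $X_Q$. For $|u|\le\frac14$ we have $\ln\mathsf Ee^{u(\chi_1^2-1)}\le2u^2$. Diagonalizing $Q$ gives $\mathsf Ee^{X_Q/(4c_0)}\le1$. Hence the expected maximum over $n'$ matrices is at most $4c_0\ln n'$.

Group the matrices according to their entries rounded down to multiples of $d^{-2}$. Within one family, the group is determined by the signs of at most $3c_0d^4$ polynomials of degree at most $2d$. By Warren's bound, the logarithm of the number of groups is at most a constant times $\ln(2dn)$. Two matrices in one group satisfy $\|Q-Q'\|_2\le1/d$, and so $|X_Q-X_{Q'}|\le\|g\|^2/d+3$. Choosing one matrix from each group proves the lemma. □

### A.2. Gaussian simulation of the reports

Let $\omega$ be rational, with $N\omega$ integral, and fix a joint state $x^0$. Let $z\in\mathbb Z^n$ list the numbers of records with pattern $T$ and value $x$, for $\omega_T>0$ and $x\ne x^0$. The reported count tables are
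$$(N_p\nu_p)_p=o_N+Ez,$$
where $E$ is an integer matrix and $o_N$ does not depend on $\omega$.

Fix a basis of the lattice $\mathbb L=E\mathbb Z^n$. Let $\Psi_N(Y)$ be obtained by rounding $\big(N_pf_{I_p}(1+Y_p/\sqrt N)\big)_p$ to $o_N+\mathbb L$, coordinatewise in this basis. Apart from $N$ and the weights, this map depends only on the marginals $f_{I_p}$ and on $\mathbb L$. If $\omega_{\{p\}}>0$ for all $p$, then $\mathbb L$ consists of all families of integer tables with zero sums, so it is the same for all such designs.

**Lemma A.2.** *The total variation distance between the law of the count tables under $f^h$ and the law of $\Psi_N(Y)$ in (3.1) tends to zero, uniformly for bounded $h$.*

*Proof.* Integer preimages of the basis of $\mathbb L$, together with a basis of the integer kernel of $E$, form a basis of $\mathbb Z^n$. Add to $z$ an independent vector whose coordinates in this basis are independent and uniform on $(-\frac12,\frac12)$.

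The blocks of $z$ are independent multinomial vectors with positive cell probabilities. By the local limit theorem for the multinomial distribution and Scheffé's lemma, the sum is asymptotically Gaussian in total variation along every convergent sequence of values of $h$. The approximating Gaussian vector has the mean of $z$, and the covariance that $z$ has at $h=0$.

Apply the map $z\mapsto o_N+Ez$ to both vectors and round. The first gives exactly the count tables. The second gives a vector with the law of $\Psi_N(Y)$. □
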